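# Optimal Cache Control for Federated Learning under Random Delays

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In cache-enabled federated learning (FL), a client may start a round from the previous global model instead of waiting for the current one. This shortens the round but slows learning. The best choice of caching clients is known when delays are fixed. For random delays only heuristics are available, and we show that each can forfeit the entire benefit of caching. We solve the problem for delays with arbitrary correlation across clients. When rounds are i.i.d., the best partition is a threshold rule on a client index and can be found exactly in polynomial time. Over $T$ rounds, no adaptive policy improves on it by more than a fraction $1/T$. When delays are non-stationary and Markov modulated, and clients act on private observations, optimal control is NP-hard but has a fully polynomial-time approximation scheme. When an i.i.d. delay distribution must be learned, the minimax fraction of time lost with $K\le T$ clients is $\Theta((K/T)^{2/3}+T^{-1/2})$, below the rate $\sqrt{K/T}$ for general submodular costs.

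## KEYWORDS

Federated learning, caching, stragglers, submodular minimization, decentralized control

## 1 INTRODUCTION

Federated learning [2] trains a model in rounds. Each client downloads the global model, improves it on private data and uploads the result. A round lasts as long as its slowest client needs, and in mobile networks the identity of that client is random.

Liu et al. [1] proposed CacheFL to shorten these rounds. Selected clients train from a cached model that is one round old, so that their communication overlaps their computation. If these clients hold a fraction $d$ of the data, the bound in [1] on the number of rounds grows by a factor $1+d$. The design question is *which clients should use the cache*. For fixed delays, Liu et al. answer it by sorting. For random delays, they replace the expected round time by surrogates, and for time-varying statistics they use a greedy rule.

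Random delays raise three difficulties. First, caching one client helps only when the other stragglers of that round are also cached, so clients cannot be judged separately. Second, when the partition changes over time, the price of staleness depends on the decisions in neighboring rounds. Third, a client often knows more about its own link than the server does. This makes the problem one of decentralized control, which in general is NP-hard even for two agents and one round [17].

**Contributions.** We address all three difficulties.

- We identify the *progress clock* of CacheFL. For small step sizes, it determines the trained model under every sequence of partitions, for convex and non-convex losses (Theorem 1).
- We solve the offline random problem of [1] *exactly in polynomial time*. For i.i.d. rounds, the resulting static partition is essentially optimal among all adaptive policies (Theorem 2).
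- We give a *fully polynomial-time approximation scheme* (FPTAS) for the full control problem, with non-stationary delays and private observations (Theorem 3). Exact optimization is NP-hard, even with perfect foresight (Theorem 4).
- We determine the *minimax cost of learning* the delay distribution and attain it with an efficient policy (Theorem 5).

The offline algorithm and its sample bound also apply to other ordered client settings, such as quantization levels (Corollary 1).

Two facts drive the proofs. The round time is submodular in the set of caching clients, and the clock dynamics preserve this property throughout dynamic programming. Also, because the objective is a product, every nearly optimal partition behaves like one of at most $K+1$ nested sets. This supplies, for every delay distribution, a margin condition that learning theory usually has to assume.

**Organization.** Section 2 discusses earlier work and Section 3 gives the model. Section 4 analyzes the clock, and Section 5 solves the control problems. Section 6 evaluates earlier rules, and Section 7 concludes.

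## 2 RELATED WORK

**Minimizing wall-clock time in FL.** The closest work is [1], whose algorithm and timing model we adopt. Luo et al. [3] optimize client sampling using an approximation of the expected round time. Hegde et al. [4] adapt compression to an observed Markov network state and prove asymptotic optimality under additional assumptions. Vardhan et al. [5] select clients with given latencies, and one of their schemes also uses submodularity. Alahyane et al. [6] optimize asynchronous FL through a queueing model. Minimax time complexities [7] hold up to constant factors, so they do not settle a choice worth at most a factor of two. Prefetching [8] and gradient caching [9] pose different design problems.

**Submodular optimization and control.** Several of our tools are classical. Nested parametric minimizers are due to Topkis [10] and Fujishige [11], and appear in the closely analogous repair kit problem [14]. We use Picard's reduction to minimum cuts [12], the search of Eisner and Severance [13], and the principle that a product is minimized at an extreme point [15]. Our dynamic program uses the common-information approach [18], interpolation of concave value functions [19], and Dinkelbach's treatment of ratios [20]. The new point is that each step of this program, a search over exponentially many decentralized rules, is a submodular minimization.

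**Learning from delay traces.** The standard sample-average bound over $2^K$ decisions is $O(\sqrt{K/n})$ for $n$ samples [21]. Online submodular minimization has the same rate per round [22]. Tsybakov [23] obtains faster rates in classification by assuming a margin condition. We use that localization idea, but derive the condition from the objective.

## 3 CACHE CONTROL PROBLEM

### 3.1 CacheFL

The client set is $\mathcal K$, with $|\mathcal K|=K$. Client $k$ has loss $F_k$ and data fraction $d_k>0$, where $\sum_kd_k=1$. Write $F=\sum_kd_kF_k$ and $d(S)=\sum_{k\in S}d_k$.

In round $t=0,\dots,T-1$, a set $S_t$ of clients uses the cache. These clients start from $\mathbf w^{t-1}$, and the others start from $\mathbf w^t$. Each takes $\tau_{\max}$ stochastic gradient steps of size $\eta$. The server averages the results with weights $d_k$ to obtain $\mathbf w^{t+1}$. Caches are preloaded, so $\mathbf w^{-1}=\mathbf w^0$.

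### 3.2 Delays and policies

Client $k$ needs time $\mathcal T_k=T_{\mathrm{DL},k}+T_{\mathrm{COMP},k}+T_{\mathrm{UL},k}>0$ without the cache, and $\mathcal T_{\mathrm{cache},k}$ with it. With a cache at the client, for example, $\mathcal T_{\mathrm{cache},k}=\max\{T_{\mathrm{DL},k},\,T_{\mathrm{COMP},k}+T_{\mathrm{UL},k}\}$. All four architectures of [1] satisfy
$$\mathcal T_k/2\le\mathcal T_{\mathrm{cache},k}\le\mathcal T_k,\tag{1}$$
and every such pair can occur with caches at the clients. If the set $S$ caches, the round takes time
$$\mathcal T(S)=\max\Big\{\max_{k\in\mathcal K}\mathcal T_{\mathrm{cache},k},\ \max_{k\notin S}\mathcal T_k\Big\}.\tag{2}$$

Before round $t$, everyone sees a network state $Z_t$ in a finite set $\mathcal Z$, with $Z_0$ fixed. Conditionally on the past, a *scenario* $\omega$ is drawn from a distribution $\nu_{t,Z_t}$. It specifies all delays of the round, a private signal $Y_k$ for each client, and the next state $Z_{t+1}$. These may be correlated in any way. A signal may be, for instance, a local channel measurement. Unless stated otherwise, the input lists the scenarios and probabilities of each $\nu_{t,z}$ in rational numbers.

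A *rule* is a set $U$ of client–signal pairs. Under it, the caching set is
$$S_\omega(U)=\{k:(k,Y_k)\in U\}.$$
A *policy* chooses each round's rule from the past scenarios, possibly at random. This includes every scheme in which a client decides from the past and its own current signal. Without signals, a rule is just a set of clients.

### 3.3 Objective

Let $\delta_t=d(S_t)$. Define the *progress clock* by
$$p_0=0,\qquad p_{t+1}=1-\delta_tp_t,\qquad P_T=\sum_{t=1}^Tp_t.\tag{3}$$
Section 4 shows that $T$ rounds of CacheFL do the work of $P_T$ rounds without caching. Let TIME be the total duration of the $T$ rounds. We minimize the time per unit of progress:
$$J_T(\pi)=\frac{\mathbb E_\pi[\mathrm{TIME}]}{\mathbb E_\pi[P_T]},\qquad J_T^*=\inf_\pi J_T(\pi).\tag{4}$$
For a static set $S$ and stationary delays, $J_T$ tends to $\mathbb E[\mathcal T(S)](1+d(S))$. This is the objective that [1] approximates.

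## 4 CONVERGENCE ANALYSIS UNDER CHANGING PARTITIONS

### 4.1 Assumptions

These assumptions are used only for Theorem 1 and its interpretation.

(i) Each $\nabla F_k$ is $L$-Lipschitz.

(ii) At every point, and conditionally on the past, a stochastic gradient is unbiased, with variance at most $\sigma^2$ and second moment at most $G^2$.

(iii) The scenarios and the policy's randomness are independent of the mini-batches.

By (iii), we may condition on the whole sequence $(S_t)$.

### 4.2 Theoretical Results

We first record the properties of the clock.

**Lemma 1.** *For any $\delta_0,\dots,\delta_{T-1}\in[0,1]$:*

*(a) $0\le p_t\le1$ and $T/2\le P_T\le T$.*

*(b) $P_T$ is nonincreasing and 1-Lipschitz in each $\delta_t$.*

*(c) If the rounds split into $r$ intervals on which $\delta_t$ is constant, then*
$$-\frac r2\le P_T-\sum_{t<T}\frac1{1+\delta_t}\le\frac12.$$
*When $r=1$, the difference is nonnegative.*

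*Proof.* Induction gives $p_t\in[0,1]$. Summing $p_t+p_{t+1}\ge1$ completes (a). For (b), note that
$$\partial P_T/\partial\delta_t=-p_t(1-\delta_{t+1}+\delta_{t+1}\delta_{t+2}-\cdots),$$
and the alternating sum lies in $[0,1]$.

For (c), put $\Delta_t=p_{t+1}-p_t$. Then $1/(1+\delta_t)=p_t+\Delta_t/(1+\delta_t)$. Substituting this identity into itself gives
$$\frac1{1+\delta_t}=p_t+\frac{p_{t+1}^2-p_t^2}2+\frac{1-\delta_t}{2(1+\delta_t)}\Delta_t^2.$$
Summing over $t$,
$$P_T-\sum_{t<T}\frac1{1+\delta_t}=p_T-\frac{p_T^2}2-\sum_{t<T}\frac{1-\delta_t}{2(1+\delta_t)}\Delta_t^2.\tag{5}$$
The upper bound follows. Within an interval where $\delta_t=\delta$, we have $\Delta_{t+1}=-\delta\Delta_t$. The interval therefore contributes at most $1/(2(1+\delta)^2)$ to the last sum, and nothing if $\delta=1$. This proves the lower bound. When $r=1$, sum the formula $p_t=(1-(-\delta)^t)/(1+\delta)$. ∎

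Let $\phi$ be the gradient flow of $F$, so that $\phi'=-\nabla F(\phi)$ and $\phi(0)=\mathbf w^0$.

**Theorem 1.** *Fix any sequence of partitions and put $s=\eta\tau_{\max}P_T$. Then*
$$\big(\mathbb E\|\mathbf w^T-\phi(s)\|^2\big)^{1/2}\le e^{2Ls}\big(\sigma\sqrt{2\eta s}+5\eta\tau_{\max}LGs\big).\tag{6}$$
*If the $F_k$ are convex and $\eta\tau_{\max}L\le2$, the factor $e^{2Ls}$ can be omitted.*

*Proof Sketch.* The points $\phi(\eta\tau_{\max}P_t)$ satisfy the noiseless CacheFL recursion up to second order. The full proof is in Appendix A. ∎

**Discussion.** For fixed $s$, the error in (6) vanishes with $\eta$, uniformly over policies. In this regime all policies follow the same learning curve, and $P_T$ says how far along it they are. The clock thus measures actual progress, rather than only an upper bound on the error.

## 5 OPTIMIZING OVERALL TRAINING TIME

A set function $g$ is *submodular* if $g(S\cup S')+g(S\cap S')\le g(S)+g(S')$ for all $S,S'$. Its minimizers are closed under union. Given an evaluation oracle, a minimizer can be found in strongly polynomial time [16]. The largest minimizer can then be found by forcing in each element in turn.

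**Lemma 2.** *In every scenario, $\mathcal T(S)$ is nonincreasing and submodular. If $\psi$ is concave, then $\psi(d(S))$ is submodular.*

*Proof.* By (2), $\mathcal T(S\cap S')$ equals the larger of $\mathcal T(S)$ and $\mathcal T(S')$, and $\mathcal T(S\cup S')$ is at most the smaller. For the second claim, $d(S)$ and $d(S')$ lie between $d(S\cap S')$ and $d(S\cup S')$, and the two pairs have the same sum. ∎

**Offline random case.** Suppose that there are no signals, and fix a joint distribution of the delays in one round. Put
$$f(S)=\mathbb E\,\mathcal T(S),\quad c(S)=1+d(S),\quad J(S)=f(S)c(S),\quad J^*=\min_SJ(S).\tag{7}$$
By Lemma 2, $f$ is submodular whatever the correlations. The fraction of time that $S$ wastes is $\varepsilon(S)=1-J^*/J(S)$.

For $\lambda\ge0$, let $C_\lambda$ be the largest minimizer of $f(S)+\lambda d(S)$. We call these the *index sets*.

**Lemma 3.** *If $\lambda<\lambda'$, then $C_{\lambda'}\subseteq C_\lambda$. In particular, there are at most $K+1$ index sets.*

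*Proof.* Write $g_\lambda=f+\lambda d$, $C=C_\lambda$ and $C'=C_{\lambda'}$. Submodularity gives
$$g_\lambda(C\cup C')+g_{\lambda'}(C\cap C')\le g_\lambda(C)+g_{\lambda'}(C')-(\lambda'-\lambda)\,d(C'\setminus C).$$
Since $C$ and $C'$ are minimizers, $d(C'\setminus C)=0$. ∎

Each index set thus consists of the clients with the highest values of the *index* $\sup\{\lambda:k\in C_\lambda\}$. The next lemma shows that every partition can be replaced by an index set. If the partition is nearly optimal, the replacement also has similar round times, scenario by scenario.

**Lemma 4.** *For any $S$, let $\bar S=C_\lambda$ with $\lambda=f(S)/c(S)$. Then*
$$J(\bar S)\le J(S),\qquad \mathbb E\,|\mathcal T(S)-\mathcal T(\bar S)|\le2f(S)\sqrt{\varepsilon(S)}.$$

*Proof.* The function $g(A)=f(A)/f(S)+c(A)/c(S)$ is submodular and is minimized by $\bar S$. Hence $g(\bar S)\le g(S)=2$. The arithmetic–geometric mean inequality gives $J(\bar S)\le J(S)$.

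Next, $g(S\cup\bar S)+g(S\cap\bar S)\le2+g(\bar S)$, and each term on the left is at least $g(\bar S)$. So $g(A)\le2$ for both $A=S\cup\bar S$ and $A=S\cap\bar S$. For either set, $u=f(A)/f(S)$ satisfies
$$u(2-u)\ge J(A)/J(S)\ge1-\varepsilon(S).$$
Equivalently, $|u-1|\le\sqrt{\varepsilon(S)}$. By monotonicity,
$$|\mathcal T(S)-\mathcal T(\bar S)|\le\mathcal T(S\cap\bar S)-\mathcal T(S\cup\bar S)$$
in every scenario. Taking expectations finishes the proof. ∎

> **Algorithm 1: Optimal static partition**
>
> 1. Record $\emptyset$ and $\mathcal K$, and call Split$(\emptyset,\mathcal K)$.
> 2. Return a recorded set with the smallest $J$.
>
> Split$(A,A')$: Compute $C_\lambda$ for $\lambda=\frac{f(A)-f(A')}{d(A')-d(A)}$. If $C_\lambda\ne A'$, record it and call Split$(A,C_\lambda)$ and Split$(C_\lambda,A')$.

**Theorem 2.** *(i) Algorithm 1 returns an index set $S^*$ with $J(S^*)=J^*$, using fewer than $2K$ submodular minimizations. It runs in polynomial time if the distribution is given as a list of scenarios, or by independent clients with listed marginals.*

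*(ii) If rounds are i.i.d., the static policy $S^*$ has cost $J_T\le J^*$, whereas every policy has cost $J_T(\pi)\ge(1-1/T)J^*$.*

*Proof.* (i) By Lemma 4, some index set is optimal. Consider the lower convex hull of the points $(d(S),f(S))$. Its edges have nonpositive slope, and $C_\lambda$ gives the rightmost point on the supporting line of slope $-\lambda$. Index sets therefore correspond one-to-one to its vertices.

If $A$ and $A'$ are adjacent vertices, Split finds $A'$. Otherwise it finds a vertex strictly between them. It thus finds all vertices in at most $2K-1$ calls. To evaluate $f$, average over the scenarios or, for independent clients, multiply their distribution functions.

(ii) The first claim is Lemma 1(c) with $r=1$. For any policy, $S_t$ is independent of the delays of round $t$. Hence, by Lemma 1(c),
$$\mathbb E[\mathrm{TIME}]=\mathbb E\sum_tf(S_t)\ge J^*\,\mathbb E\sum_t\frac1{1+\delta_t}\ge J^*\big(\mathbb E P_T-\tfrac12\big).$$
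Divide by $\mathbb EP_T\ge T/2$. ∎

For a trace of $n$ scenarios, each minimization is a single minimum cut. In each scenario, sort the clients by decreasing $\mathcal T_k$. Caching all of the first $j$ clients earns a nonnegative additional saving over caching the first $j-1$. Create a node for that saving, weighted by the scenario's probability, which requires node $j-1$ and the $j$th client. Charge $\lambda d_k$ for client $k$. This is a maximum-weight closure problem [12] with $O(nK)$ nodes and arcs.

**Online random case.** We now treat the full model of Section 3.2. Fix a value $\theta>0$ for one unit of progress. For a function $V$ on $\mathcal Z\times[0,1]$, define
$$(\mathcal B_tV)(z,p)=\min_U\ \mathbb E_{\omega\sim\nu_{t,z}}\big[\mathcal T(S_\omega(U))-\theta p'+V(Z_{t+1},p')\big],\tag{8}$$
where $p'=1-p\,d(S_\omega(U))$. Call $V$ *regular* if each $V(z,\cdot)$ is concave with slopes in $[0,\theta]$.

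**Lemma 5.** *If $V$ is regular, then so is $\mathcal B_tV$, and the objective in (8) is submodular in $U$. Without signals, it is minimized by an index set of $\nu_{t,z}$.*

*Proof.* The function $p'\mapsto-\theta p'+V(z',p')$ is concave with slopes in $[-\theta,0]$. Substituting $p'=1-p\delta$ gives a concave function of $p$ with slopes in $[0,\theta]$. Expectations and minima preserve these properties, so $\mathcal B_tV$ is regular.

For fixed $p$, the same expression is concave and nondecreasing in $\delta$. The map $U\mapsto S_\omega(U)$ preserves unions and intersections. Lemma 2 therefore gives submodularity in every scenario, and hence in expectation.

Without signals, the objective is $f(S)+\psi(d(S))$ with $\psi$ concave and nondecreasing. Let $S$ minimize it, and let $\lambda\ge0$ be a supergradient of $\psi$ at $d(S)$. Then
$$f(C_\lambda)+\psi(d(C_\lambda))\le f(C_\lambda)+\lambda\big(d(C_\lambda)-d(S)\big)+\psi(d(S))\le f(S)+\psi(d(S)).\qquad∎$$

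Let $J_0$ be the cost (4) of never caching. By (1) and Lemma 1(a), $J_0/2\le J_T^*\le J_0$.

> **Algorithm 2: Cache control with grid size $N$**
>
> 1. For each $\theta\in\{jJ_0/N:1\le j\le N\}$, set $\hat V_T=0$. For $t=T-1,\dots,0$, evaluate $\mathcal B_t\hat V_{t+1}$ at all $z$ and all $p\in\{0,1/N,\dots,1\}$. Let $\hat V_t$ be its linear interpolant in $p$.
> 2. Keep the smallest $\theta$ with $\hat V_0(Z_0,0)\le0$.
> 3. In round $t$, use a rule attaining $(\mathcal B_t\hat V_{t+1})(Z_t,p_t)$.

**Theorem 3.** *Let $0<\alpha\le1$ and $N=\lceil8/\alpha\rceil$. Algorithm 2 runs in time polynomial in the input size and $1/\alpha$, using $O(T|\mathcal Z|/\alpha^2)$ submodular minimizations. Its policy satisfies*
$$J_T(\pi)\le(1+\alpha)J_T^*.$$
*Without signals, some exactly optimal policy uses an index set of $\nu_{t,Z_t}$ in every round.*

*Proof.* Put $V_T=0$ and $V_t=\mathcal B_tV_{t+1}$. By backward induction,
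$$V_0(Z_0,0)=\min_\pi\mathbb E_\pi[\mathrm{TIME}-\theta P_T].$$
This is nonpositive exactly when $\theta\ge J_T^*$. Taking $\theta=J_T^*$ and applying Lemma 5 proves the last claim.

The interpolant of a regular function is regular, lies below it, and is within $\theta/N$ of it. Thus each $\hat V_t$ is regular and
$$\hat V_t\le\mathcal B_t\hat V_{t+1}\le\hat V_t+\theta/N.\tag{9}$$
Since $\mathcal B_t$ is monotone, $\hat V_0\le V_0$. Every grid value $\theta\ge J_T^*$ therefore passes the test in step 2, and the chosen value satisfies
$$\theta\le J_T^*+J_0/N\le(1+2/N)J_T^*.$$

Sum the second inequality in (9) along a run of the policy and take expectations. The value terms telescope, leaving
$$\mathbb E[\mathrm{TIME}-\theta P_T]\le\hat V_0(Z_0,0)+\theta T/N\le(2\theta/N)\,\mathbb EP_T.$$
Hence $J_T(\pi)\le(1+2/N)^2J_T^*\le(1+\alpha)J_T^*$.

By Lemma 5, each evaluation of (8) is a submodular minimization over the client–signal pairs that occur in the input. Each backward step, and each update of $p_t$, multiplies a common denominator by an integer of polynomial length. All numbers therefore have polynomial length. ∎

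To run this policy, the server needs only $Z_t$ and the scalar $p_t$. The benchmark $J_T^*$ may use all past delays and signals. The approximation cannot be removed unless P = NP.

**Theorem 4.** *Computing $J_T^*$ is NP-hard, even when all delays are deterministic and known in advance but vary across rounds.*

*Proof Sketch.* Suitable pairs of rounds multiply $p_t$ by chosen factors, which encodes Subset Sum. The full proof is in Appendix B. ∎

**Unknown statistics.** Return to i.i.d. rounds without signals, now with an unknown distribution. The three component delays can be measured with or without caching, so each round reveals a complete sample. Assume that $\max_k\mathcal T_k\le Bf(\mathcal K)$ almost surely, and put
$$\rho(K,n)=(K/n)^{2/3}+n^{-1/2}.$$

**Theorem 5.** *(i) Let $\hat S_n$ be the output of Algorithm 1 on the empirical distribution of $n$ samples. Then*
$$\mathbb E\,\varepsilon(\hat S_n)\le5\Big(\frac{B(K+2)}n\Big)^{2/3}+\frac{4B}{\sqrt n}.\tag{10}$$

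*(ii) There is an absolute constant $c_0>0$ with the following property. For all $n\ge K\ge2$, there are weights $d_k$ such that every estimator $\hat S$ based on $n$ samples has $\mathbb E\,\varepsilon(\hat S)\ge c_0\rho(K,n)$ on some distribution with independent clients and $B=2$.*

*(iii) Fix $B\ge2$, and let $T\ge K\ge2$ with $T$ larger than an absolute constant. The minimax value of $J_T(\pi)/J_T^*-1$, over policies that know the weights but not the distribution, is $\Theta(\rho(K,T))$ for the worst weights. It is attained by starting with no caching and switching to $\hat S_t$ at rounds $t=1,2,4,\dots$.*

*Proof.* (i) Scale time so that $f(\mathcal K)=1$. Then $f\ge1$ and $\mathcal T\le B$. Let $\hat f$ be the empirical version of $f$. Let $D$ be the maximum of $|\hat f-f|$ over the index sets of the true distribution.

For each $s$, the events $\{\mathcal T(C_\lambda)>s\}$ are nested, by Lemma 3. By the Dvoretzky–Kiefer–Wolfowitz inequality [24], their largest empirical error exceeds $x$ with probability at most $2e^{-2nx^2}$. Integrating over $x$ and over $s\in[0,B]$ gives
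$$\mathbb ED\le B\sqrt{\pi/(2n)}.$$

For each $S$, put $X_S=(\mathcal T(S)-\mathcal T(\bar S))/f(S)$. We have $|X_S|\le B$, so Lemma 4 gives $\mathbb EX_S^2\le2B\sqrt{\varepsilon(S)}$. Fix $u>0$ and let $q=B((K+1)\ln2+u)/n$. Apply Bernstein's inequality to each $X_S$ and take a union bound. With probability at least $1-e^{-u}$, every $S$ satisfies
$$\frac{|\hat f(S)-f(S)|}{f(S)}\le D+2\varepsilon(S)^{1/4}q^{1/2}+\tfrac43q.$$

Write $\varepsilon=\varepsilon(\hat S_n)$. Empirical optimality says that $\hat f(\hat S_n)c(\hat S_n)\le\hat f(S^*)c(S^*)$. Since $S^*$ is an index set, dividing by $J(\hat S_n)$ gives
$$\hat f(\hat S_n)/f(\hat S_n)\le(1-\varepsilon)(1+D).$$
On the event above, it follows that
$$\varepsilon\le2D+2\varepsilon^{1/4}q^{1/2}+\tfrac43q.$$
Young's inequality gives $2\varepsilon^{1/4}q^{1/2}\le\varepsilon/4+2q^{2/3}$. Thus $\varepsilon\le3D+5q^{2/3}$ when $q\le1$, and this bound is trivial when $q>1$. Integrating over $u$ and using Jensen's inequality proves (10).

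(ii) See Appendix C.

(iii) For any policy,
$$\mathbb E[\mathrm{TIME}]=J^*\,\mathbb E\sum_t\frac1{1+\delta_t}+\mathbb E\sum_tf(S_t)\varepsilon(S_t).$$
We have $J^*/2\le f(S)\le2f(\mathcal K)\le2J^*$ for all $S$. Let $\bar\varepsilon=T^{-1}\sum_t\mathbb E\,\varepsilon(S_t)$. If the policy has at most $r$ constant phases, Lemma 1 yields
$$\frac{\bar\varepsilon}2-\frac1T\le\frac{J_T(\pi)}{J^*}-1\le4\bar\varepsilon+\frac rT.$$
The proposed policy has $r\le2+\log_2T$ and uses at least $t/2$ samples in round $t$. Summing (10) gives $\bar\varepsilon=O(\rho(K,T))$.

Conversely, each $S_t$ is an estimator based on at most $T$ samples. Under the prior of Appendix C with $n=T$, every policy has average $\bar\varepsilon\ge c_0\rho(K,T)$. Finally, $(1-1/T)J^*\le J_T^*\le J^*$ by Theorem 2. ∎

**Beyond caching.** Coarser quantization and smaller mini-batches also shorten a client's round at a cost in iterations. The next result applies whenever that cost is modeled as a sum over clients.

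**Corollary 1.** *Let client $k$ choose a level $x_k\in\{0,\dots,m\}$, with delay $\mathcal T_k(x_k)>0$ nonincreasing in $x_k$ in every scenario. Let $0=c_k(0)<\dots<c_k(m)$. Then*
$$\mathbb E\big[\max_k\mathcal T_k(x_k)\big]\Big(1+\sum_kc_k(x_k)\Big)$$
*can be minimized with fewer than $2Km$ submodular minimizations. If $\max_k\mathcal T_k(0)\le B\,\mathbb E\max_k\mathcal T_k(m)$ almost surely, then (10) holds with $K\ln(m+1)$ in place of $K$.*

*Proof.* For $1\le i\le m$, create a virtual client $(k,i)$ with weight $c_k(i)-c_k(i-1)$, uncached delay $\mathcal T_k(i-1)$ and cached delay $\mathcal T_k(m)$. The vector $x$ has the same cost as the set $\{(k,i):i\le x_k\}$.

Any other set contains some $(k,i)$ with $i\ge2$ but not $(k,i-1)$, and deleting $(k,i)$ strictly lowers its cost. So all true and empirical minimizers are level vectors. The proofs of Theorems 2(i) and 5(i) use neither $\sum_kd_k=1$ nor the lower bound in (1). The union bound now needs only $(m+1)^K$ sets. ∎

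## 6 EVALUATION OF EARLIER RULES

Never caching is always within a factor of two of optimal. The following examples, with caches at the clients, show that none of the three rules proposed for random delays in [1] has a better guarantee.

**Offline surrogates.** Let $d_k=1/K$, and describe each client by the pair $(T_{\mathrm{DL}},T_{\mathrm{COMP}}+T_{\mathrm{UL}})$. Client 1 always has $(1,1)$. Client 2 has $(0,4)$ with probability $1/K$ and $(0,1)$ otherwise. All others have $(0,1)$. Then $J(\emptyset)\ge2$, whereas $J(\{1\})=(1+3/K)(1+1/K)\to1$.

Problem (25) of [1] scores each client by the expected maximum of $3K$ copies of its delay, and uses the largest score. Client 2 has the same score in both modes, and it exceeds 2. The rule therefore returns $\emptyset$.

Problem (26) of [1] sums the scores instead. There, caching replaces the expected maximum of a sum by the sum of two expected maxima, which is never smaller. This rule returns $\emptyset$ on every instance.

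**Greedy online rule.** Problem (27) of [1] minimizes the predicted round time multiplied by $1+d(S)$. Give all clients $(\mathcal T_k,\mathcal T_{\mathrm{cache},k})=(2M-1,M)$ in one round and $(1,1)$ in the others. Even with perfect predictions, the rule never caches and has cost $(2M+T-2)/T$. Caching everyone in the slow round costs at most $(M+T-1)/(T-1)$. The ratio tends to 2 when $M=T^2\to\infty$.

## 7 CONCLUSION

Under random delays, the best static cache partition can be computed exactly, and the best decentralized adaptive policy can be approximated to any accuracy in polynomial time. An unknown i.i.d. distribution costs a fraction $\Theta((K/T)^{2/3}+T^{-1/2})$ of the training time in the worst case.

These results use the timing model of [1], in which delays do not depend on caching decisions and all transfers finish within their round. The link between the clock and the trained model is a small-step-size statement. Shared bandwidth, transfers that span several rounds, and learning with Markov dependence remain open.

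## A PROOF OF THEOREM 1

We follow the ODE method of stochastic approximation [25], run on the clock (3). Put $h=\eta\tau_{\max}$ and $A_k(\mathbf w)=\mathbf w-h\nabla F_k(\mathbf w)$. This map is $\Lambda$-Lipschitz with $\Lambda=1+hL$. If $F_k$ is convex and $hL\le2$, we may take $\Lambda=1$. Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. In round $t$, let $x_k$ indicate whether $k\in S_t$.

After $j$ local steps, a client is within $\eta jG$ of its starting point in $L^2$. Separating this drift from the gradient noise gives
$$\mathbf w^{t+1}=\sum_kd_kA_k(\mathbf w^{t-x_k})+\mathbf r_t+\boldsymbol\xi_t,\qquad\|\mathbf r_t\|_{L^2}\le h^2LG/2.$$
The noise $\boldsymbol\xi_t$ has mean zero conditionally on earlier rounds. Orthogonality across steps and Jensen's inequality across clients give $\mathbb E\|\boldsymbol\xi_t\|^2\le h\eta\sigma^2$.

Let $\mathbf y_t=\phi(hP_t)$, with $P_{-1}=P_0=0$, and let $\mathbf v=\nabla F(\mathbf y_t)$. By assumption (ii), $\|\phi'\|\le G$, so $\phi'$ is $LG$-Lipschitz. Therefore
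$$\|\mathbf y_{t+1}-\mathbf y_t+hp_{t+1}\mathbf v\|\le\tfrac12h^2LG,\qquad\|\mathbf y_{t-1}-\mathbf y_t-hp_t\mathbf v\|\le\tfrac12h^2LG.$$
Also $\|\nabla F_k(\mathbf y_{t-1})-\nabla F_k(\mathbf y_t)\|\le hLG$. Since $p_{t+1}=1-\delta_tp_t$, the first-order terms cancel and
$$\Big\|\mathbf y_{t+1}-\sum_kd_kA_k(\mathbf y_{t-x_k})\Big\|\le2h^2LG.$$

The errors $e_t=\max_{j\le t}\|\mathbf w^j-\mathbf y_j\|_{L^2}$ thus satisfy $e_0=0$ and
$$e_{t+1}\le\sqrt{\Lambda^2e_t^2+h\eta\sigma^2}+\tfrac52h^2LG.$$
By induction, $e_T\le\Lambda^T\big(\sigma\sqrt{Th\eta}+\tfrac52Th^2LG\big)$. Lemma 1(a) gives $Th\le2s$, which proves (6). ∎

## B PROOF OF THEOREM 4

Take a Subset Sum instance with positive integers $a_1,\dots,a_n$ and target $b\le A=\sum_ia_i$. Put $\beta=1/(2A^3)$. Give client $i$ weight $\beta a_i$, and give one further client the remaining weight. Define
$$\gamma_i=\beta a_i+\tfrac12\beta^2a_i^2-\beta^2ba_i\in(0,1).$$
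The rounds are of three types.

- In a *neutral* round, all clients have the same delay in both modes.
- In a *forcing* round, all clients have $(\mathcal T_k,\mathcal T_{\mathrm{cache},k})=(4,2)$.
- *Choice round $i$* is a forcing round, except that $\mathcal T_i=2+\gamma_i$.

Begin with $3n+3$ neutral rounds of total duration $1+\frac12\beta^2(b^2-\frac12)$. For $i=1,\dots,n$, append choice round $i$ and then a forcing round. End with one more forcing round.

We have $J_T^*<1$ exactly when some sequence of partitions has $\mathrm{TIME}-P_T<0$. By Lemma 1(b), we may minimize this difference without caching in neutral rounds. A forcing or choice round of length 4 is never optimal, since caching everyone saves time 2 and loses at most 1 in progress. The only remaining decision is the set $I$ of indices $i$ for which client $i$ does not cache in choice round $i$.

A choice round with fraction $\delta$, followed by a forcing round, maps $p$ to $1-\delta p$ and then to $\delta p$. The pair contributes exactly 1 to the clock. The neutral rounds end with $p=1$, so
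$$P_T=(3n+3)+n+1-\prod_{i\in I}(1-\beta a_i),$$
$$\mathrm{TIME}=1+\tfrac12\beta^2(b^2-\tfrac12)+(4n+2)+\sum_{i\in I}\gamma_i.$$
Let $s=\sum_{i\in I}a_i$. Bonferroni's inequalities give
$$\prod_{i\in I}(1-\beta a_i)=1-\beta s+\tfrac12\beta^2\Big(s^2-\sum_{i\in I}a_i^2\Big)-R,\qquad0\le R\le\frac{(\beta A)^3}6=\frac{\beta^2}{12}.$$
Consequently,
$$\mathrm{TIME}-P_T=\tfrac12\beta^2\big((s-b)^2-\tfrac12\big)-R,$$
which is negative if and only if $s=b$. ∎

## C PROOF OF THEOREM 5(ii)

We use Assouad's method and a two-point test [26]. By Pinsker's inequality, any test between two equally likely laws with Kullback–Leibler divergence at most $1/2$ errs with probability at least $1/4$.

In both constructions, $\mathcal T_{\mathrm{cache},k}=1$ and the $\mathcal T_k\in\{1,2\}$ are independent, so $B=2$.

**The term $(K/n)^{2/3}$.** Let $K'=K-1$ and $w=(K'/n)^{1/3}/32\le1/32$. Give each of the first $K'$ clients weight $w/K'$. Give client $K$ weight $1-w$ and delay $\mathcal T_K=1$. Removing client $K$ from a caching set only improves it, so assume that it is never cached.

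Draw independent uniform signs $\sigma_1,\dots,\sigma_{K'}$. For $k\le K'$, let $\mathcal T_k=2$ exactly when an independent Poisson variable with mean
$$r_k=(1+16w\sigma_k)\,w/K'$$
is nonzero. Put $r_K=0$ and $\psi(r)=\ln(2-e^{-r})$. Then
$$\ln J(S)=\psi\Big(\sum_{k\notin S}r_k\Big)+\ln(1+d(S)).$$
On $[0,2w]$, we have $\psi'(r)=1/(2e^r-1)\in[1-4w,1]$. On $[0,w]$, the derivative of $\ln(1+d)$ lies in $[1-w,1]$. Adding client $k$ to $S$ therefore lowers $\ln J$ by at least $10w^2/K'$ if $\sigma_k=1$. It raises $\ln J$ by at least $15w^2/K'$ if $\sigma_k=-1$.

Suppose that $S$ differs from $\{k:\sigma_k=1\}$ in $H$ clients. Correcting them one at a time shows that
$$\varepsilon(S)\ge1-e^{-10w^2H/K'}\ge5w^2H/K'.$$

The divergence between Poisson laws with means $r$ and $r'$ is at most $(r-r')^2/r'$. Flipping one sign thus changes the law of the $n$ samples by a divergence of at most $2048nw^3/K'=1/16$. Each client is misplaced with probability at least $1/4$. Under this prior,
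$$\mathbb E\,\varepsilon(\hat S)\ge w^2=(K'/n)^{2/3}/1024.$$

**The term $n^{-1/2}$.** Give client 1 weight $1/2$, and give all other clients delay 1. Let $\mathcal T_1=2$ with probability $1/2\pm\beta$, where $\beta=1/(8\sqrt n)$ and the sign is uniform. Caching other clients never helps. We have $J(\{1\})=3/2$ and $J(\emptyset)=3/2\pm\beta$, so misplacing client 1 wastes a fraction at least $\beta/2$.

The divergence between the two sample laws is at most $4n\beta^2/(1/4-\beta^2)<1/2$. Hence $\mathbb E\,\varepsilon(\hat S)\ge1/(64\sqrt n)$.

Choosing the construction with the larger bound proves the claim. ∎
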